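\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\B{\mathcal{B}}
\DeclareMathOperator{\td}{td}
\def\srank{\mbox{S-rank}}

\begin{document}
\title{A Product Law for Structural Rank, and Structural Observability with Dependent Parameters on Regular Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study composite networks in which $N$ copies of an $n$-state replica are coupled along a directed factor network, each link carrying its own free element of a given linear space of matrices. This covers the Kronecker product of two digraphs with free link weights, and replicas whose parameters obey arbitrary linear dependencies. We attach to each constituent a list of expansion ratios and show that these lists multiply, as eigenvalues do. For every pair of digraphs, with lists $(\lambda_j)$ and $(\mu_l)$, the product graph has structural rank $\sum_{j,l}\min(1,\lambda_j\mu_l)$. With arbitrary dependencies the same formula holds under a degree condition on the factor network, which every regular network of degree at least $n^2/4$ satisfies. We then allow arbitrary nominal dynamics and prove a Lin-type theorem. On every self-damped regular factor network of degree at least $20n^9$, with the same measurement at each copy, structural observability is equivalent to two conditions on the replica alone. For rational data they can be tested in deterministic polynomial time, although the same question for a single replica contains symbolic determinant identity testing. The degree bounds do not depend on $N$, and no randomness or expansion is assumed. We deduce minimal sensor counts, and show that they can fail on all networks of degree below about $n^{1/4}$.
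\end{abstract}

\section{Introduction}\label{sec_intro}
\IEEEPARstart{M}{any} large dynamical networks are assembled from copies of one small system. Examples include multi-agent formations, sensor networks and multilayer infrastructure. One would like to decide their observability and controllability, and to place their sensors, by examining only the small constituents. For given numerical weights this has been studied for Cartesian products~\cite{chapman}, Kronecker products~\cite{hao}, and networks of identical multivariable systems~\cite{wang,xue}. For free weights and diffusive coupling, \cite{zhang} reduces the problem to generic rank tests on the whole network at the fixed modes.

Doostmohammadian and Khan~\cite{dk} posed the structural problem for the Kronecker product $\mc{G}_1\times\mc{G}_2$ of a \textit{factor} network on $N$ nodes and a \textit{replica} network on $n$ nodes. They asked which properties of the constituents make the product observable with few sensors. They singled out the structural rank (S-rank) as the governing quantity, bounded it below by the product of the two S-ranks, and gave sufficient conditions for strongly connected, self-damped factor networks.

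Two obstacles separate these conditions from an exact theory. First, the S-ranks of the constituents do not determine that of the product graph, a quantity already studied by Brualdi~\cite{brualdi}. For example, a star has S-rank $2$, while the product of two $n$-node stars has S-rank $2n$. Second, the graph conditions of Lin~\cite{lin} require independent parameters, whereas one physical parameter often enters several equations of a replica. Efficient criteria are known when each parameter enters through a matrix of rank one~\cite{corfmat,anderson,liumorse}. In general the problem contains that of Edmonds~\cite{edmonds}: the system $\dot x=0$, $\dot y=B(w)x$ with output $y$ is observable exactly when $B(w)$ is injective. A deterministic polynomial-time test for this would imply new circuit lower bounds~\cite{ki}.

In this paper we remove the first obstacle for all pairs of networks, and the second for all regular factor networks of large enough degree.

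\begin{enumerate}
\item Each constituent has an \textit{expansion spectrum}, and the S-rank of the product is $\sum_{j,l}\min(1,\lambda_j\mu_l)$ (Theorem~\ref{thm_rank}). This holds for every factor network if the parameters enter with rank one. It holds for arbitrary dependencies if the factor network meets a degree condition, for instance if it is regular of degree at least $n^2/4$.
\item Let the factor network be self-damped and contain a spanning regular subnetwork of degree at least $20n^9$. Let each copy have the same measurement matrix $H$. For any nominal dynamics and dependencies, structural observability is then equivalent to Lin's two conditions, with subspaces of $\ker H$ in place of sets of nodes (Theorem~\ref{thm_lin}).
\item If such a factor network is strongly connected and there is no nominal term, it solves the sensor minimization problem of~\cite{dk}, for arbitrary dependencies, within an additive error $n$. For irreducible replicas it solves it exactly (Corollary~\ref{cor_dep}).
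\end{enumerate}

The closest mathematical work concerns noncommutative rank~\cite{fortin}, which is computable in polynomial time~\cite{ggow,iqs}. Derksen and Makam~\cite{dm} showed that it is attained by substituting \textit{full} generic matrices of size at least $n-1$ for the variables. Iwamasa~\cite{iwamasa} showed that size $r$ suffices for coefficients of rank at most $r$. Helton, Klep and Vol\v{c}i\v{c}~\cite{hkv} proved that an irreducible monic pencil has an irreducible determinant on large full matrices. In our terms these results concern the complete factor network. Theorems~\ref{thm_rank} and~\ref{thm_mult} give counterparts on every regular network of large enough degree, however many nodes it has and however weakly its parts are joined. Our bounds are larger than those of~\cite{dm,iwamasa} in the complete case.

Several tools are borrowed. The expansion spectrum records the principal partition of a graph~\cite{fujishige}, or the Harder--Narasimhan filtration of a matrix space, and the reduction to stable blocks is standard~\cite{king,reineke}. That semistability tends to survive tensor products is a classical theme. The proof of Theorem~\ref{thm_rank} combines a dimension count of the kind used in~\cite{belmans} with Shearer's entropy method~\cite{shearer,kahn}, applied to transcendence degree.

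Section~\ref{sec_prob} formulates the problem, and Section~\ref{sec_spec} introduces expansion spectra. Section~\ref{sec_main} proves the main results. Section~\ref{sec_app} applies them to sensor placement, Section~\ref{sec_ex} gives examples, and Section~\ref{sec_con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec_prob}

\subsection{Problem Statement}
The factor network $\mc{G}_1$ is a digraph on $\{1,\dots,N\}$. We write $j\to i$ for a link with tail $j$ and head $i$. The network is \textit{self-damped} if $i\to i$ for all $i$. It is \textit{$d$-regular} if every node is the head of $d$ links and the tail of $d$ links. We abbreviate strongly connected to SC. Let $\mc{A}_1$ be the space of $N\times N$ matrices whose $(i,j)$ entry is zero unless $j\to i$.

The replica is given by real $n\times n$ matrices $A_0,B_1,\dots,B_m$. Let $\B$ be the complex span of the $B_\ell$. The composite network has state matrix
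\begin{equation}\label{eq_model}
A_C(w)=I_N\otimes A_0+\sum_{\ell=1}^m W_\ell\otimes B_\ell,\qquad W_\ell\in\mc{A}_1,
\end{equation}
where $w\in\C^D$ lists the free entries of $W_1,\dots,W_m$. For $A_0=0$ these matrices form the space $\mc{A}_1\otimes\B$.

Two special cases with $A_0=0$ appear in~\cite{dk}. If the $B_\ell$ are the matrix units of the links of $\mc{G}_2$, then~\eqref{eq_model} is the graph $\mc{G}_1\times\mc{G}_2$ with free link weights. If $m=1$, it is the matrix $W\otimes B$ of distributed estimation.

The \textit{S-rank} of a family of matrices is its largest rank. The pair $(A_C,H_C)$ is \textit{structurally observable} if it is observable for almost all real $w$. An \textit{output} is a row of $H_C$, and a \textit{dedicated sensor} is an output that reads one state.

\begin{prob}
Compute $\srank(\mc{A}_1\otimes\B)$ from data attached separately to $\mc{A}_1$ and $\B$.
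\end{prob}

\begin{prob}
Decide from the replica whether $(A_C,I_N\otimes H)$ is structurally observable, and find the least number of sensors that the composite network needs.
\end{prob}

We treat observability. Controllability follows by transposing the matrices and reversing the links.

\subsection{Some Useful Lemmas and Definitions}
All subspaces are complex. For a space $\B$ of linear maps on $X$ and a subspace $U\subseteq X$, let $\B U=\sum_{B\in\B}BU$. We call $U$ a \textit{contraction} if $\dim\B U<\dim U$. Clearly
\begin{equation}\label{eq_nc}
\srank(\B)\le\dim X-\max_U(\dim U-\dim\B U).
\end{equation}
The right side is the noncommutative rank~\cite{fortin}.

\begin{lem}[Lov\'asz~\cite{lovasz}]\label{lem_lovasz}
If $\B$ is spanned by maps of rank one, then equality holds in~\eqref{eq_nc}.
\end{lem}

Consider increasing chains of subspaces $X_q$ and $Y_q$ that start at $0$, with the $X_q$ ending at $X$ and $\B X_q\subseteq Y_q$. Then $\B$ is block triangular, with diagonal blocks $\B^{(q)}:X_q/X_{q-1}\to Y_q/Y_{q-1}$. The rank of a member of $\B$ is at least the sum of the ranks of its diagonal blocks. If $U^{(q)}$ is the image of $U\cap X_q$ in $X_q/X_{q-1}$, then $\dim U=\sum_q\dim U^{(q)}$ and
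\begin{equation}\label{eq_tri}
\dim\B U\ge\sum_q\dim\B^{(q)}U^{(q)}.
\end{equation}

A function $g$ of tuples of subspaces is \textit{submodular} if $g(a+b)+g(a\cap b)\le g(a)+g(b)$, the operations being componentwise. Its minimizers are then closed under sum and intersection. For a linear map $P$, the function $(U,V)\mapsto\dim(PU+\B V)$ is submodular, because $(U,V)\mapsto PU+\B V$ is monotone and preserves sums. The functions $\pm\dim U$ are also submodular.

\begin{lem}\label{lem_avg}
Let $g(U,V)$ be a submodular function of two subspaces of $X$ that takes finitely many values, with $g(U,U)\ge0$ for all $U$. If a subspace $X_i$ is assigned to each node of a $d$-regular network, then $\sum_{j\to i}g(X_i,X_j)\ge0$, the sum being over all links.
\end{lem}
\begin{proof}
The links of a regular network split into directed cycles. So it suffices to show that $\Phi(U_1,\dots,U_t)=\sum_{a\in\mathbb{Z}/t}g(U_a,U_{a-1})$ is nonnegative. The function $\Phi$ is submodular and invariant under rotation. The sum of all rotations of a minimizer is therefore a minimizer of the form $(U,\dots,U)$. Its value is $t\,g(U,U)\ge0$.
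\end{proof}

Let $\K_0\subset\C$ be the algebraic closure of the field generated by the entries of the given matrices. The letter $\K$ denotes a countable algebraically closed field with $\K_0\subseteq\K\subset\C$. We write $\td(x/F)$ for the transcendence degree of the entries of $x$ over a field $F$.

\begin{defn}
The \textit{codimension} of $w\in\C^D$ over $F$ is $D-\td(w/F)$, and $w$ is \textit{generic over} $F$ if its codimension is zero. A subspace is \textit{defined over} $F$ if it is spanned by vectors with entries in $F$.
\end{defn}

We use three standard facts.
\begin{itemize}
\item A matrix with entries in $F[w]$ has its largest rank at every $w$ generic over $F$. Hence structural observability means observability at one, equivalently every, $w$ generic over $\K_0$.
\item A $\kappa$-dimensional subspace defined over a countable field $F$ contains a vector $x$ with $\td(x/F)=\kappa$.
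\item A nonempty constructible set defined over $\K$ has a point over $\K$. Hence chains of subspaces with prescribed dimensions, and prescribed dimensions of images, can be chosen over $\K$ whenever they exist. We always choose them so.
\end{itemize}

\section{Expansion Spectra of the Constituent Networks}\label{sec_spec}
Let $\B$ be a space of linear maps on $X=\C^n$. Put $X_0=0$. While $X_{q-1}\ne X$, let $X_q$ have the largest dimension among the subspaces $U\supsetneq X_{q-1}$ that minimize
\[
\frac{\dim\B U-\dim\B X_{q-1}}{\dim U-\dim X_{q-1}}.
\]
Call the minimum $\mu^{(q)}$, and put $Y_q=\B X_q$. The numbers $\mu^{(q)}$ increase strictly, since otherwise $X_{q+1}$ would have been a larger minimizer at step $q$. The diagonal blocks, which we call \textit{principal}, satisfy
\begin{equation}\label{eq_semi}
\dim\B^{(q)}U\ge\mu^{(q)}\dim U\quad\text{for all }U\subseteq X_q/X_{q-1},
\end{equation}
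with equality for the whole space.

\begin{defn}
The \textit{expansion spectrum} of $\B$ is the list $\mu_1\le\dots\le\mu_n$ in which $\mu^{(q)}$ occurs $\dim(X_q/X_{q-1})$ times.
\end{defn}

Write $a_+=\max(a,0)$.

\begin{lem}\label{lem_spec}
For every $t\ge0$,
\begin{equation}\label{eq_legendre}
\max_U\,(t\dim U-\dim\B U)=\sum_{l=1}^n(t-\mu_l)_+.
\end{equation}
The spectrum and the chain $(X_q)$ are determined by $\B$.
\end{lem}
\begin{proof}
Inequalities~\eqref{eq_tri} and~\eqref{eq_semi} give
\[
t\dim U-\dim\B U\le\sum_q(t-\mu^{(q)})\dim U^{(q)},
\]
with equality when $U$ is one of the $X_q$. This proves~\eqref{eq_legendre}, whose right side determines the list. If $t>\mu^{(q)}$ is smaller than all later ratios, then $X_q$ is the only maximizer.
\end{proof}

Let $\lambda_1,\dots,\lambda_N$ be the spectrum of $\mc{A}_1$. A subspace has the same image under $\mc{A}_1$ as the smallest coordinate subspace containing it. So the chain of $\mc{A}_1$ consists of coordinate subspaces. A principal block of ratio $\lambda$ thus consists of a set $\mc{J}$ of tails, a set of $\lambda|\mc{J}|$ heads, and the links between them.

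By~\eqref{eq_semi}, every $S\subseteq\mc{J}$ has at least $\lambda|S|$ heads in the block. If $\lambda>0$, the max-flow min-cut theorem gives numbers $\omega_{ij}\ge0$ on the links of the block with
\begin{equation}\label{eq_flow}
\sum_i\omega_{ij}=1\ \text{ for each tail},\qquad\sum_j\omega_{ij}=\frac1\lambda\ \text{ for each head}.
\end{equation}

\begin{defn}
The network $\mc{G}_1$ is \textit{$d$-thick} if, in each principal block with $\lambda>0$, \eqref{eq_flow} has a solution with $\omega_{ij}\le\min(1,1/\lambda)/d$.
\end{defn}

In words, no link carries more than a fraction $1/d$ of the flow at either of its ends. A network with a spanning $d$-regular subnetwork has a single block, with $\lambda=1$, and is $d$-thick. Replacing each node of an arbitrary network by $d$ twins also gives a $d$-thick network.

\begin{thm}\label{thm_spec}
For every $\mc{G}_1$ and $\B$, the expansion spectrum of $\mc{A}_1\otimes\B$ consists of the $Nn$ products $\lambda_j\mu_l$.
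\end{thm}
\begin{proof}
Take bases adapted to the chains of both constituents, and order the pairs $(p,q)$ of principal blocks lexicographically. Then $\mc{A}_1\otimes\B$ is block triangular, with diagonal blocks $\mc{A}_1^{(p)}\otimes\B^{(q)}$.

Consider one such block, with ratios $\lambda>0$ and $\mu$. Let $\mb{U}$ be a subspace of its domain, with projection $U_j$ at tail $j$. The image of $\mb{U}$ is $\bigoplus_i\sum_{j\to i}\B^{(q)}U_j$. Each vector $(\lambda\omega_{ij})_j$ is a probability vector, so the image has dimension at least
\[
\sum_{i,j}\lambda\omega_{ij}\,\mu\dim U_j=\lambda\mu\sum_j\dim U_j\ge\lambda\mu\dim\mb{U}.
\]
For $\lambda=0$ this bound is trivial. By~\eqref{eq_tri}, the maximum in~\eqref{eq_legendre} for $\mc{A}_1\otimes\B$ is at most $\sum_{j,l}(t-\lambda_j\mu_l)_+$.

The set of pairs with $\lambda^{(p)}\mu^{(q)}<t$ is closed under decreasing $p$ or $q$. Hence the columns of these blocks are mapped into the rows of these blocks, and their span attains the bound. Lemma~\ref{lem_spec} completes the proof.
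\end{proof}

\section{Main Results}\label{sec_main}

\subsection{The S-rank of the Product}

\begin{thm}\label{thm_rank}
For every $\mc{G}_1$ and $\B$,
\begin{equation}\label{eq_law}
\srank(\mc{A}_1\otimes\B)\le\sum_{j=1}^N\sum_{l=1}^n\min(1,\lambda_j\mu_l).
\end{equation}
Equality holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\B$ is spanned by matrices of rank one;
\item[(b)] $\mc{G}_1$ is $d$-thick with $d\ge n^3/4$;
\item[(c)] $\mc{G}_1$ has a spanning $d$-regular subnetwork with $d\ge n^2/4$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm_spec} and~\eqref{eq_legendre} at $t=1$, inequality~\eqref{eq_law} is~\eqref{eq_nc} for $\mc{A}_1\otimes\B$. In case (a) this space is spanned by matrices of rank one, and Lemma~\ref{lem_lovasz} applies.

For (b) and (c) it suffices to show that every diagonal block $\mc{A}_1^{(p)}\otimes\B^{(q)}$ has full rank at a generic $w$. Let its ratios be $\lambda$ and $\mu$. If $\lambda\mu=0$, it has no rows, so assume $\lambda\mu>0$.

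\textbf{Reduction}: Transposition replaces $\lambda$ by $1/\lambda$ and $\omega$ by $\lambda\omega^\top$, which preserves thickness. It also preserves~\eqref{eq_semi}, with $1/\mu$ in place of $\mu$. To see this, apply~\eqref{eq_semi} to the annihilator of $(\B^{(q)})^\top V$, which is mapped into the annihilator of $V$. So we may assume $\lambda\mu\ge1$ and prove injectivity.

Refine $\B^{(q)}$ along a longest chain of subspaces that give equality in~\eqref{eq_semi}. It suffices to treat each new diagonal block. We denote one of them by $\B$ and its domain by $\C^c$, where $c\le n$. It satisfies $\dim\B\,\C^c=\mu c$, and $\dim\B U>\mu\dim U$ for $0\ne U\ne\C^c$.

We claim that every subspace $U$, of dimension $u$, satisfies
\begin{equation}\label{eq_slack}
\dim\B U\ge\frac u\lambda+\frac{u(c-u)}d.
\end{equation}
For $u\in\{0,c\}$ this follows from $\mu\ge1/\lambda$. Otherwise $\dim\B U\ge\mu u+1/c$, because $\mu c$ is an integer, and this suffices in case (b). In case (c) we have $\lambda=1$, so $\dim\B U\ge u+1$, which suffices.

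\textbf{Lower count}: Let $w$ be generic over $\K_0$, and suppose the block is not injective. Choose a kernel vector $x=(x_j)$, $x_j\in\C^c$, with $\td(w,x/\K_0)\ge D+1$. For each head $i$ let $U_i$ be the span of the $x_j$ with $j\to i$ in the block, and let $u_i=\dim U_i$.

Given $x$, the equation at head $i$ imposes $\dim\B U_i$ independent linear conditions on the weights of the links into $i$. Different heads involve different weights. Thus $\td(w/\K_0(x))\le D-\sum_i\dim\B U_i$, and
\begin{equation}\label{eq_lower}
\td(x/\K_0)\ge1+\sum_i\dim\B U_i.
\end{equation}

\textbf{Upper count}: Order the tails. Let $h_j$ be the transcendence degree of $x_j$ over the field generated by $\K_0$ and the earlier vectors. Then $\sum_jh_j=\td(x/\K_0)$. If $S$ is a set of tails of links into $i$, then
\[
\sum_{j\in S}h_j\le\td\big((x_j)_{j\in S}/\K_0\big)\le u_i(c-u_i)+u_i|S|.
\]
The second inequality holds because $U_i$ is described by at most $u_i(c-u_i)$ numbers, and each $x_j\in U_i$ by $u_i$ more.

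Take $S=\{j:j\to i,\ h_j>u_i\}$. Since $\omega_{ij}\le1/d$,
\[
\sum_j\omega_{ij}h_j\le\frac{u_i}\lambda+\frac1d\sum_{j\in S}(h_j-u_i)\le\frac{u_i}\lambda+\frac{u_i(c-u_i)}d.
\]
Summing over $i$ and using~\eqref{eq_flow} and~\eqref{eq_slack} gives $\td(x/\K_0)\le\sum_i\dim\B U_i$. This contradicts~\eqref{eq_lower}.
\end{proof}

Case (a) covers every pair of digraphs, and by Theorem~\ref{thm_spec} it extends to any number of them. No less information than the spectrum would do. Indeed, if $\mc{G}_1$ links each of $a$ nodes to each of $b$ other nodes, the right side of~\eqref{eq_law} is $\sum_l\min(a,b\mu_l)$. These values determine the nonzero $\mu_l$.

\subsection{Elementary Pencils}
Observability requires more than Theorem~\ref{thm_rank}. The matrix $sI-A_C$ has a constant term, and the eigenvalue $s$ may depend on the weights. We work under the following hypothesis.

\medskip
\noindent\textit{Assumption (R):} $\mc{G}_1$ is self-damped and has a spanning $d$-regular subnetwork with $d\ge20n^9$.
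\medskip

A \textit{pencil} consists of maps $P,B_1,\dots,B_m:X\to Y$, given by matrices over $\K$, with $\dim X,\dim Y\le n$. Again $\B$ is the span of the $B_\ell$. Put
\begin{align*}
M(w)&=\textstyle\sum_\ell W_\ell\otimes B_\ell,\qquad L(w)=I_N\otimes P-M(w),\\
f(U)&=\dim(PU+\B U)-\dim U.
\end{align*}
The pencil is \textit{elementary} if $Y=PX+\B X$, $f(X)\ge0$, and $f(U)\ge1$ for $0\ne U\ne X$. It is \textit{square} if also $f(X)=0$.

\begin{lem}\label{lem_chain}
Suppose $f\ge0$. Then there is a chain $0=U_0\subsetneq\dots\subsetneq U_t=X$ over $\K$, with $f(U_b)=0$ for $b<t$, whose induced pencils
\[
U_b/U_{b-1}\to(PU_b+\B U_b)/(PU_{b-1}+\B U_{b-1})
\]
are elementary. The $b$th is square exactly when $f(U_b)=0$. If $L_b$ is its operator, then $\dim\ker L(w)\le\sum_b\dim\ker L_b(w)$.
\end{lem}
\begin{proof}
Take a longest chain of zeros of $f$, and append $X$ if it is missing. The function $f$ of the $b$th pencil takes the value $f(U)-f(U_{b-1})=f(U)$ at $U/U_{b-1}$. This is positive for $U_{b-1}\subsetneq U\subsetneq U_b$. The last claim follows from block triangularity.
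\end{proof}

The next lemma is the main step. Its proof replaces each component of a kernel vector by a subspace that can be described with few parameters, and then shows that almost all of these subspaces are trivial.

\begin{lem}\label{lem_key}
Assume (R), and take an elementary pencil over $\K$. Let $w$ have codimension $e\le1$ over $\K$, and suppose $\ker L(w)\ne0$.
\begin{enumerate}
\item[(a)] Then $e=1$, the pencil is square, and $\B X=Y$.
\item[(b)] If $\mc{G}_1$ is SC, then $\ker L(w)$ is spanned by one vector whose entries are algebraically independent over $\K$. Moreover, $w$ is a generic point of an irreducible hypersurface that depends only on the pencil and $\mc{G}_1$.
\end{enumerate}
\end{lem}
\begin{proof}
If $\B=0$, then $f\ge0$ makes $P$ injective, so $\ker L(w)=0$. Hence $\B\ne0$. Next, $\B v\ne0$ for every $v\ne0$. Otherwise $f(\C v)\le0$, which forces $X=\C v$ and $\B=0$.

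If the pencil is square, then $\B X=Y$. Indeed, the subspace $U=\{v:Pv\in\B X\}$ has $\dim U\ge\dim\B X>0$ and $PU+\B U\subseteq\B X$. So $f(U)\le0$, and $U=X$.

Write $L=L(w)$ and fix $0\ne x=(x_j)\in\ker L$. Put $T_i=\sum_{j\to i}\B x_j$. The $i$th equation gives $Px_i\in T_i$.

\textbf{Step 1 (choice of a field)}: For a field $\K\subseteq F\subset\C$ of finite transcendence degree $h$ over $\K$, let $X_j(F)$ be the smallest subspace defined over $F$ that contains $x_j$. Choose $F$ to minimize the nonnegative integer
\[
12n^4h+\sum_j\dim X_j(F),
\]
and write $X_j=X_j(F)$. If $X_j$ is $0$ or $X$, then $X_j(\K)=X_j$. Comparing $F$ with $\K$ therefore gives
\begin{equation}\label{eq_h}
12n^4h\le n\,|\{j:0\ne X_j\ne X\}|.
\end{equation}

Call a link $j\to i$ \textit{bad} if $\B X_j\not\subseteq T_i$. Each node $i$ receives at most $3n^6$ bad links. To see this, adjoin at most $n^2/4$ numbers to $F$ to get a field $F'$ over which $T_i$ is defined. Then $X_j(F')\subseteq X_j$ for all $j$, and $\B X_j(F')\subseteq T_i$ for $j\to i$. So the dimension drops at the tail of each bad link into $i$. By minimality there are at most $12n^4\cdot n^2/4$ such links.

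\textbf{Step 2 (an upper bound)}: Let $T_i^\circ$ be the largest subspace of $T_i$ defined over $F$. Put
\begin{align*}
\gamma_i&=\max\{\dim T_i,\ \dim(PX_i+T_i^\circ)\},\\
\sigma&=\textstyle\sum_i(\gamma_i-\dim X_i).
\end{align*}
We claim that
\begin{equation}\label{eq_sigma}
\sigma\le(n+1)(e+h)-1.
\end{equation}

Let $\mb{X}=\bigoplus_jX_j$ and $\mb{T}=\bigoplus_iT_i=\{M(v)x:v\in\C^D\}$. Choose a set $\Omega$ of at least $D-e-h$ coordinates of $w$ that are algebraically independent over $F$. For each of them there is an $F$-derivation $\partial$ of $\C$ that is $1$ on this coordinate and $0$ on the rest of $\Omega$.

Differentiating $Lx=0$ gives $L\,\partial x=M(\partial w)x$. Also $\partial x\in\mb{X}$, because $\mb{X}$ is defined over $F$. The vectors $\partial w$ span a subspace of codimension at most $e+h$ in $\C^D$, and $M(v)x\in L\mb{X}$ for all $v$ in it. Since $0\ne x\in\mb{X}\cap\ker L$, we obtain
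\begin{equation}\label{eq_star}
\dim(L\mb{X}+\mb{T})\le\dim\mb{X}-1+e+h.
\end{equation}

Now let $S=\{i:\gamma_i>\dim T_i\}$, and let $\pi$ project onto the components in $S$. For $v\in\C^D$ put
\[
\rho(v)=\dim\Big(\pi L(v)\mb{X}+\bigoplus_{i\in S}T_i^\circ\Big).
\]
The kernel and image of $\pi$ on $L\mb{X}+\mb{T}$ show that
\[
\dim(L\mb{X}+\mb{T})\ge\sum_{i\notin S}\gamma_i+\rho(w).
\]
The function $\rho$ is the rank of a matrix with entries in $F[v]$. Changing one coordinate of $v$ affects one block row, so it changes $\rho$ by at most $n$. Changing the coordinates outside $\Omega$ turns $w$ into a point generic over $F$, where $\rho$ is largest. Hence
\[
\rho(w)\ge\rho(0)-n(e+h)=\sum_{i\in S}\gamma_i-n(e+h).
\]
Together with~\eqref{eq_star}, this proves~\eqref{eq_sigma}.

\textbf{Step 3 (few nodes are exceptional)}: Call $i$ \textit{closed} if $T_i=T_i^\circ$, and let $O$ be the set of other nodes. If $i$ is closed, then $T_i$ is defined over $F$, so the minimality of the $X_j$ gives
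\begin{equation}\label{eq_closed}
PX_i+\sum_{j\to i}\B X_j\subseteq T_i,\qquad\gamma_i=\dim T_i.
\end{equation}

Consider the submodular function
\[
g(U,V)=\Big(1-\frac1n\Big)\dim(PU+\B V)+\frac1n\dim\B V-\dim U.
\]
We have $g(U,U)\ge f(U)-1$, which is nonnegative unless $f(U)=0$. If $f(U)=0$, then $U=0$, or $U=X$ and $\B X=Y$, so $g(U,U)=0$. Thus Lemma~\ref{lem_avg} applies to the $d$-regular subnetwork. With the sum taken over its links, it gives
\[
d\sigma\ge\sum_{j\to i}\big(\gamma_i-\dim X_i-g(X_i,X_j)\big).
\]

We bound the terms in three cases.
\begin{itemize}
\item If $i$ is closed, the term is nonnegative by~\eqref{eq_closed}.
\item If $i\in O$ and the link is not bad, then $\B X_j\subseteq T_i^\circ\subsetneq T_i$. So $\dim(PX_i+\B X_j)\le\gamma_i$ and $\dim\B X_j\le\gamma_i-1$, and the term is at least $1/n$.
\item If the link is bad, the term is at least $-n$.
\end{itemize}
Each $i\in O$ therefore contributes at least $(d-3n^6)/n-3n^7\ge d/(2n)$. Hence $|O|\le2n\sigma$, and in particular $\sigma\ge0$.

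Let $E=O\cup\{i:\gamma_i>\dim X_i\}$. For closed $i$, \eqref{eq_closed} and the self-link at $i$ give $\gamma_i-\dim X_i\ge f(X_i)\ge0$. For $i\in O$ we have $\gamma_i\ge1$, so $\gamma_i-\dim X_i\ge1-n$. It follows that $\sigma\ge|E|-n|O|$, and so $|E|\le3n^2\sigma$.

If $i\notin E$, then $f(X_i)=0$ and $\dim T_i=\dim X_i$. Thus
\begin{equation}\label{eq_two}
(X_i,T_i)=(0,0)\quad\text{or}\quad(X_i,T_i)=(X,Y),
\end{equation}
and the second case occurs only for a square pencil. Now~\eqref{eq_h} and~\eqref{eq_sigma} give
\[
12n^4h\le n|E|\le3n^3\sigma<6n^4(e+h).
\]
So $h<e$, which means $e=1$ and $h=0$. Then $\sigma\le n$ and $|E|\le3n^3$.

\textbf{Step 4 (the support of $x$)}: Let $\mc{J}=\{j:x_j\ne0\}$ and $\mc{I}=\{i:T_i\ne0\}$. Since $\B v\ne0$ for $v\ne0$, the set $\mc{I}$ consists of all heads of links with tail in $\mc{J}$. So $\mc{I}\supseteq\mc{J}$ and $|\mc{I}|\ge d>|E|$. By~\eqref{eq_two} the pencil is square. This proves (a).

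Let $\mc{I}_1=\{i:T_i=Y\}$. By~\eqref{eq_two}, $\mc{I}\setminus\mc{I}_1\subseteq E$. A link from $j\in\mc{J}\setminus E$ to $i\notin\mc{I}_1$ is bad, since $\B X_j=Y$. So each node of $\mc{I}\setminus\mc{I}_1$ receives at most $3n^6+3n^3\le6n^6$ links from $\mc{J}$. Counting the links of the regular subnetwork with tail in $\mc{J}$ gives
\[
d|\mc{J}|\le d|\mc{I}_1|+18n^9,\qquad\text{so}\qquad|\mc{J}|\le|\mc{I}_1|.
\]
On the other hand, \eqref{eq_star} gives
\[
|\mc{I}_1|\dim Y+|\mc{I}\setminus\mc{I}_1|\le\dim\mb{T}\le\dim\mb{X}\le|\mc{J}|\dim Y.
\]
Hence $\mc{I}=\mc{I}_1=\mc{J}$, and no link leaves $\mc{J}$. If $\mc{G}_1$ is SC, then $T_i=Y$ for all $i$.

Let $\mc{Z}$ be the set of pairs $(v,y)\in\C^D\times X^N$ with $L(v)y=0$ and $\sum_{j\to i}\B y_j=Y$ for all $i$. It is an affine bundle over a nonempty open subset of $X^N$, with fibres of dimension $D-N\dim Y$. So it is irreducible of dimension $D$.

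We have shown that $(w,x)\in\mc{Z}$ for every nonzero $x\in\ker L$. Choose $x$ with $\td(x/\K(w))=\dim\ker L$. Then $D-1+\dim\ker L\le D$. So the kernel is a line, and $(w,x)$ is a generic point of $\mc{Z}$. Projecting to $X^N$ and to $\C^D$ proves (b).
\end{proof}

\subsection{Structural Observability}
For $s\in\C$ write $P_s=sI_n-A_0$.

\begin{thm}\label{thm_lin}
Assume (R), and let $A_0,B_1,\dots,B_m,H$ be arbitrary. The pair $(A_C,I_N\otimes H)$ is structurally observable if and only if both of the following hold.

(i) \textbf{Output-connectivity}: for all but finitely many $s\in\C$, no nonzero subspace $U\subseteq\ker H$ satisfies $\B U=P_sU$.

(ii) \textbf{No contraction}: for every eigenvalue $s$ of $A_0$ and every subspace $U\subseteq\ker H$,
\[
\dim(P_sU+\B U)\ge\dim U.
\]
\end{thm}
\begin{proof}
We use the PBH test, with $L(w)=sI-A_C(w)$. The set of $s$ that admit a subspace as in (i) is constructible over $\K_0$. So it is either a finite subset of $\K_0$ or the complement of one.

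\textbf{Necessity}: If (ii) fails, then for every $w$ the map $L(w)$ sends $U^N$ into the smaller space $(P_sU+\B U)^N$. This gives an unobservable eigenvector.

Suppose (i) fails. Take $s\notin\K_0$, let $\K$ be the algebraic closure of $\K_0(s)$, and take such a $U$ over $\K$. The map $L(w):U^N\to(P_sU)^N$ has a determinant $\phi\in\K[w]$, and $\phi(0)\ne0$.

Choose $x\in U^N$ such that any $d$ of its components span $U$. Then $\sum_{j\to i}\B x_j=\B U$ contains $P_sx_i$ for each $i$, so $L(w)x=0$ for some $w$. Thus $\phi$ is nonconstant, and it has a zero $w$ of codimension one over $\K$. At this $w$, the number $s$ is an unobservable eigenvalue. It is algebraic over $\K_0(w)$, so $\td(w/\K_0)=\td(w,s/\K_0)=D$. Hence observability fails at a generic point.

\textbf{Sufficiency}: Let $w$ be generic over $\K_0$, and suppose $s$ is an unobservable eigenvalue. Let $\K$ be the algebraic closure of $\K_0(s)$. The codimension of $w$ over $\K$ is $0$ if $s\in\K_0$, and $1$ otherwise.

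Restrict the pencil $(P_s,B_1,\dots,B_m)$ to $X=\ker H$. Then $f\ge0$, either by (ii) or because $P_s$ is invertible. By Lemma~\ref{lem_chain}, some $L_b(w)$ has a nonzero kernel. By Lemma~\ref{lem_key}(a), $s\notin\K_0$, $f(U_b)=0$, and the $B_\ell$ map $U_b/U_{b-1}$ jointly onto the target space of the $b$th pencil.

As $s\notin\K_0$, the matrix $P_s$ is invertible. Put $\Psi U=P_s^{-1}\B U$. The facts just obtained, with $f(U_{b-1})=0$, say that
\[
\Psi U_{b-1}\subseteq U_{b-1},\qquad\Psi U_b+U_{b-1}=U_b.
\]
By induction $\Psi^tU_b+U_{b-1}=U_b$ for all $t$. The decreasing sequence $\Psi^tU_b$ therefore stops at a nonzero $U\subseteq\ker H$ with $\B U=P_sU$. Since $s\notin\K_0$, this contradicts (i).
\end{proof}

For rational data, both conditions can be tested in deterministic polynomial time, without reference to $\mc{G}_1$. For (i), compute over $\mathbb{Q}(s)$ the largest subspace of $\ker H$ invariant under all $P_s^{-1}B_\ell$, and check that $\Psi^n$ annihilates it.

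For (ii), let $C$ be the companion matrix of the square-free part of the characteristic polynomial of $A_0$, of degree $t$. Restrict $C\otimes I-I\otimes A_0$ and the $I\otimes B_\ell$ to $\C^t\otimes\ker H$. This rational pencil is the direct sum of the pencils in (ii). By~\eqref{eq_tri}, condition (ii) says that it has full noncommutative column rank, which is decided in~\cite{ggow,iqs}.

Finally we determine the eigenspaces. Put
\[
\delta(s)=\max_{U\subseteq\C^n}\big(\dim U-\dim(P_sU+\B U)\big).
\]
This is zero unless $s$ is an eigenvalue of $A_0$. Call $\B$ \textit{irreducible} if $0$ and $\C^n$ are its only invariant subspaces. For the matrix units of a digraph, this means that the digraph is SC.

\begin{thm}\label{thm_mult}
Assume (R).
\begin{enumerate}
\item[(a)] For each $s\in\C$ and almost all weights, $\ker(sI-A_C)$ has dimension $N\delta(s)$. There is a matrix $H$ of $\delta(s)$ dedicated sensors such that $I_N\otimes H$ is injective on this kernel for almost all weights.
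\item[(b)] If $\mc{G}_1$ is SC, there is a set of at most $n$ states of the composite network with the following property. For almost all weights, no eigenvector of $A_C$ with eigenvalue outside the spectrum of $A_0$ vanishes on this set. If $A_0=0$ and $\B$ is irreducible, any single state will do.
\end{enumerate}
\end{thm}
\begin{proof}
(a) If $U$ attains $\delta(s)$, then the kernel meets $U^N$ in dimension at least $N\delta(s)$. This holds for every factor network and all weights.

The maximizers are closed under intersection. If $\delta(s)>0$, the smallest one is nonzero. Restricting to a coordinate hyperplane that does not contain it lowers the maximum. After at most $\delta(s)$ such steps we reach a coordinate subspace $X=\ker H$ on which $f\ge0$. By Lemmas~\ref{lem_chain} and~\ref{lem_key}(a), $L(w)$ is injective on $X^N$ for $w$ generic over $\K_0(s)$. With the lower bound, this proves both claims.

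(b) The property is constructible over $\K_0$, so it suffices to check it for $w$ generic over $\K_0$. Let $s$ be an eigenvalue of $A_C(w)$ but not of $A_0$. Then $s\notin\K_0$, since otherwise $\det(sI-A_C)$ would be a nonzero polynomial over $\K_0$ vanishing at $w$.

After applying an automorphism of $\C$ over $\K_0$, we may assume that $s$ is one fixed number outside $\K_0$. Let $\K$ be the algebraic closure of $\K_0(s)$. Then $w$ is a generic point of an irreducible hypersurface $\Sigma$ over $\K$. The dimension $\kappa_\Sigma$ of the eigenspace depends only on $\Sigma$, and so does the family of coordinate sets on which the eigenspace projects injectively.

Apply Lemma~\ref{lem_chain} with $X=\C^n$. There are at most $n$ elementary pencils. By Lemma~\ref{lem_key}(b), each has a nonzero kernel for at most one $\Sigma$, and that kernel is a line. So $\sum_\Sigma\kappa_\Sigma\le n$. For each $\Sigma$ choose $\kappa_\Sigma$ states on which the eigenspace projects injectively, and take the union.

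If $A_0=0$ and $\B$ is irreducible, the whole pencil is elementary. By Lemma~\ref{lem_key}(b), the eigenvector then has no zero entry.
\end{proof}

\section{Application in Sensor Placement}\label{sec_app}
We first count the sensors of an arbitrary product graph.

\begin{cor}\label{cor_graph}
Let $\mc{G}_1$ and $\mc{G}_2$ be any digraphs, with spectra $(\lambda_j)$ and $(\mu_l)$, and let the link weights of $\mc{G}_1\times\mc{G}_2$ be free. The least number of outputs for structural observability is
\[
\max\Big\{1,\ \sum_{j,l}(1-\lambda_j\mu_l)_+\Big\}.
\]
If both digraphs are SC with coprime periods, this is also the least number of dedicated sensors.
\end{cor}
\begin{proof}
By Theorem~\ref{thm_rank}(a), the sum is the number of nodes left unmatched by a maximum matching of the product. The least number of outputs is this number, or one if it is zero~\cite{lsb}. The product of SC digraphs with coprime periods is SC~\cite{mcandrew}. In an SC network it suffices to measure the unmatched nodes, or any one node if there are none~\cite{lin,lsb}.
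\end{proof}

The design problem of~\cite{dk} asks for the factor network and the sensors together. For arbitrary dependencies we obtain the following answer.

\begin{cor}\label{cor_dep}
Let $\delta=\max_s\delta(s)$. Every factor network on $N$ nodes needs at least $\max(1,N\delta)$ outputs. If $\mc{G}_1$ is SC and satisfies (R), then:
\begin{enumerate}
\item[(a)] if $\delta>0$, then $N\delta$ outputs suffice;
\item[(b)] if $\delta=0$, then $n$ dedicated sensors suffice;
\item[(c)] if $A_0=0$, then $\delta=\sum_l(1-\mu_l)_+$, and $N\delta+n$ dedicated sensors suffice. If also $\B$ is irreducible, the least number of dedicated sensors is exactly $\max(1,N\delta)$.
\end{enumerate}
\end{cor}
\begin{proof}
The least number of outputs is the largest geometric multiplicity of an eigenvalue; see, e.g.,~\cite{zhou}. The lower bound is thus the first step in the proof of Theorem~\ref{thm_mult}(a). By that theorem, the generic multiplicity is $N\delta(s)$ at an eigenvalue $s$ of $A_0$, and at most $n<N$ elsewhere. This gives (a).

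For (b), measure the states from Theorem~\ref{thm_mult}(b). For (c), only $s=0$ can have $\delta(s)>0$, and~\eqref{eq_legendre} gives its value. Combine the sensors from both parts of Theorem~\ref{thm_mult}. In the irreducible case, any sensor already placed serves for the second part.
\end{proof}

\section{Illustrative Examples}\label{sec_ex}
\textit{Stars.} Take a star with $t\ge2$ leaves and links in both directions. Its S-rank is $2$. Its spectrum is $1/t$, repeated $t$ times, followed by $t$. By Theorem~\ref{thm_rank}(a), the product of two such stars has S-rank
\[
t^2\cdot t^{-2}+2t\cdot1+1=2t+2.
\]
The product of the two S-ranks is only $4$. The gain comes from pairing the contraction of one star with the expansion of the other.

\textit{Gyroscopic coupling.} Let $x_i\in\mathbb{R}^3$ and $\dot x_i=\sum_{j\to i}w_{ij}\times x_j$, with free vectors $w_{ij}\in\mathbb{R}^3$. Here $\B$ is the space of skew-symmetric $3\times3$ matrices, all of which are singular. It maps each line onto a plane and each plane onto $\C^3$. So it is irreducible, with spectrum $(1,1,1)$.

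On a directed path with self-links, $A_C$ is block triangular and singular. Thus full S-rank of $\mc{G}_1$ does not give equality in~\eqref{eq_law}. By Theorem~\ref{thm_rank}(c), however, $A_C$ is generically nonsingular on every $3$-regular network. On every SC network satisfying (R), one sensor at any state observes all $3N$ states.

\textit{The degree must grow with $n$.} This construction is in the spirit of the lower bound in~\cite{dm}. Let $n=q^2+q$, and name the replica states $y_a$ and $z_{ab}$, with $1\le a,b\le q$. Take $2q$ layers $W_b,W'_a$, and choose the replica so that $A_Cx=0$ reads
\begin{equation}\label{eq_ex}
z_{ab}=W_by_a\ \ (\text{all }a,b),\qquad\sum_aW'_az_{ab}=0\ \ (\text{all }b),
\end{equation}
with $y_a,z_{ab}\in\C^N$. List the $y_a$ first. Assign the equation for $z_{ab}$ to the state that precedes $z_{ab}$, and the other $q$ equations to the remaining states. Then $A_0$ is nilpotent.

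On the complete network with $N=q$, take the matrix units $W_b=E_{1b}$ and $W'_a=E_{a1}$. Then~\eqref{eq_ex} gives $\sum_aE_{ab}y_a=0$ for all $b$, so $y=0$ and $z=0$. Since the kernel always has dimension at least $N\delta(0)$, we get $\delta=0$. By Corollary~\ref{cor_dep}(b), $n$ sensors suffice on every SC network satisfying (R).

Now take any factor network with out-degrees at most $k<\sqrt q$, and any weights. Fix a node $j$. The vectors $W_be_j$ are supported on a common set of at most $k$ nodes. The corresponding columns of $W'_a$ have at most $k^2$ free entries. So some nonzero combination $\sum_a\xi_aW'_a$ vanishes on these columns, and $y_a=\xi_ae_j$ gives a solution of~\eqref{eq_ex}.

These $N$ solutions are independent, so at least $N$ outputs are needed. Hence strong connectivity and self-damping alone do not suffice for dependent parameters. For Theorem~\ref{thm_mult}(a) and Corollary~\ref{cor_dep}, the degree in (R) cannot be lowered below order $n^{1/4}$.

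\section{Concluding Remarks}\label{sec_con}
The S-rank of a Kronecker product graph is determined by the expansion spectra of its constituents. On regular factor networks of large enough degree, the same law holds for arbitrary linear dependencies in the replica. If these networks are also self-damped, structural observability with identical measurements reduces to two polynomial-time conditions on the replica.

Several questions remain open. The least degree in (R) for which the sensor counts hold lies between the orders $n^{1/4}$ and $n^9$. In view of~\cite{iwamasa}, a bound in terms of the ranks of the $B_\ell$ alone may be possible. For reducible replicas with $A_0=0$, we determine the number of dedicated sensors only within an additive error $n$. Finally, our proofs use the independence of the weights of different links, so they do not cover symmetric weights or prescribed row sums.

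\end{document}
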